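# Lower Bounds for the Switching Bandit Problem when the Best Arm Walks on a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the switching bandit problem, the best of K arms changes N−1 times over a horizon T. Allesiardo and Féraud obtained a regret in $O(N\sqrt{T\log T})$ under a gap assumption, and ran their experiments on problems where the index of the best arm is incremented at each switch. We ask how far the regret can be reduced when the player knows such a rule. The adversary is oblivious, the rewards are Bernoulli, and the best arm always leads by at least a known $\Delta\le 1/2$. When the best arm moves along a known directed graph, we show that the minimax regret for a known N is of order $\sqrt{NTH_N}$, where $H_N$ is a reweighted sum of inverse distances. This holds for every graph, up to universal constants and additive terms polynomial in $K$, $N$, $1/\Delta$ and $\log T$. It follows from a lower bound and an algorithm that apply to general regret guarantees depending on the sequence of best arms. For the incremented index, with $\Delta$ fixed and $K=\lfloor T^{1/6}\rfloor$, the regret $O(N\sqrt{T\log T})$ is attainable without knowing N and with no hidden factor in K. Among guarantees $CN^\alpha\sqrt T$ valid for all N, the logarithm is then necessary for $\alpha=1$, and any $\alpha<1$ costs a power of T.**

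## I. Introduction

In the multi-armed bandit problem, a player repeatedly selects one of K arms and observes only the reward of that arm. In the *switching* version, the mean rewards vary with time and the player is compared with the best arm of each round. An abandoned arm can become the best one unnoticed, so the player has to keep checking the other arms.

The algorithm EXP3.R of Allesiardo and Féraud [1] checks all arms at the same rate. Under a gap assumption, its regret is in $O(N\sqrt{T\log T})$, with a constant at least linear in K. Here N counts the periods with a constant best arm, however often the means change within them.

In the experiments of [1], the best arm does not move arbitrarily: its index increases by one at each switch. A player who knew this rule might hope to watch only the successor of the current arm, and so to face a two-armed problem. However, the adversary can spend j switches in j consecutive rounds and land j arms further. Distant arms are costly for the adversary to reach, but each of them still has to be watched. We determine the resulting trade-off.

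**Summary of the Contributions.** All results assume an oblivious adversary and a known gap $\Delta\le1/2$ (Assumption 1). They hold up to universal constants and explicit additive terms, which are polynomial in K, $1/\Delta$, $\log T$ and the number of switches allowed.

1. Consider a regret guarantee that depends on the sequence of best arms and does not increase when arms are deleted from that sequence. It is achievable if and only if a system of convex inequalities is feasible (Theorems 1 and 2, Corollary 1).
2. If the best arm walks on a known directed graph and N is known, the minimax regret is $\sqrt{NTH_N}$, with $H_N$ defined in (12) (Theorem 3). On an undirected graph, $H_N$ is within a factor 2 of the largest harmonic centrality, truncated at distance N.
3. If N is unknown and the graph is strongly connected, we determine the best constant C in a guarantee $CN^\alpha\sqrt T$, for every $\alpha\in[1/2,1]$ (Theorem 4).

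For the incremented index, with $\Delta$ fixed, T large and $2\le N\le K\le T^{1/6}$, the minimax regret is $\Theta(\sqrt{NT\log N})$. A guarantee proportional to $\sqrt{NT}$ for all $N\le K$ at once needs a factor $\Theta(K^{1/4})$. Not knowing N therefore has a polynomial price, although the adversary is oblivious.

## II. Previous Works

EXP3.S [2] has regret $\tilde O(\sqrt{KNT})$ when N is known. Auer, Gajane and Ortner [4] adapted to an unknown number of distribution changes. Abbasi-Yadkori, György and Lazić [5] and Suk and Kpotufe [6] then obtained $\tilde O(\sqrt{KNT})$ for an unknown number of best-arm switches, without any gap. Zhang [7] recently extended this rate to arbitrary oblivious rewards. Against adaptive adversaries, such adaptation is impossible [8], [9]. These bounds make no use of the order in which the arms become optimal.

Other kinds of prior knowledge have been studied. Levy, Touitou and Rosenberg [11] give separate change budgets to classes of arms, and monitor the classes at different rates. Zheng et al. [12] consider comparators that return to a small pool of arms. In unimodal bandits [13], a graph constrains the mean rewards, whereas our graph constrains only the identity of the next best arm. With full information, transition rules can be encoded in a prior on sequences of experts [14]. We know of no earlier determination of the bandit minimax regret under a transition graph.

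Two earlier lower bounds are close to ours. Garivier and Moulines [3] prove a bound in $\Omega(\sqrt T)$ by improving a rarely played arm during a short window, and we use the same basic move. Lattimore [10] shows that, in stationary bandits, the achievable vectors of arm-dependent guarantees are essentially those with $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$. He also notes the harmonic factor that appears when $B_j$ is linear in j. The lower bound in our Theorem 4 uses a single move and is an analogue of his condition. The new step in Theorem 1 is to handle many moves, where every switch spent now is unavailable later.

Our algorithm combines known devices. Randomly scheduled checks appear in [4], [6], and randomized comparisons of drifting arms in [1], [15]. Pausing the observations as soon as a cumulative score is negative is the principle of data-efficient change detection [16]. Harmonic centrality is discussed in [17], and the reweighting of distances in (12) is the one used in shortest-path algorithms [18].

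## III. Itineraries and Cumulative Regret

**Setting.** Let $K\ge2$ and $T\ge2$. An *instance* is a table of means $\mu^k(t)\in[0,1]$ fixed before the game. The rewards are independent Bernoulli variables with these means. The means may change at every round, subject to the gap assumption of [1], where $\Delta$ is written $4\epsilon$.

*Assumption 1:* At each round t there is an arm $b(t)$ such that $\mu^{b(t)}(t)\ge\mu^k(t)+\Delta$ for all $k\ne b(t)$. The value $\Delta\in(0,1/2]$ is known to the player, as are K and T.

An algorithm A, possibly randomized, plays the arm $k(t)$ at round t. Its expected regret is

$$\mathbf E\sum_{t=1}^T\left(\mu^{b(t)}(t)-\mu^{k(t)}(t)\right).\tag{1}$$

**Itineraries.** A *segment* is a maximal interval on which b is constant. An interval *contains a switch* if b is not constant on it. A *word* is a nonempty sequence of arms in which neighbouring letters differ, and $|z|$ is the number of letters of the word z. The *itinerary* of an instance is the word listing the best arms of its segments. We write $R_A(w)$ for the supremum of (1) over the instances with itinerary w, or 0 if there is none.

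**Graphs.** Let G be a directed graph on the arms, with distance $d(v,u)$ and diameter $\operatorname{diam}G$, both possibly infinite. A word is a *walk* if each letter is joined to the next by an edge. The length of a word in G is

$$\|z\|=\sum_{i<|z|}d(z_i,z_{i+1}).$$

Fix a shortest path for each ordered pair at finite distance. If $\|z\|<\infty$, joining the letters of z by these paths gives a walk $\hat z$ with $\|z\|+1$ letters. The unrestricted problem of [1] corresponds to the complete graph, where $\hat z=z$.

**Potentials.** Let W be a set of words that is *prefix-closed*, meaning that it contains the nonempty prefixes of its members. A *potential* on W is a function $\phi:W\to[0,\infty)$ such that $\phi(za)>\phi(z)$ whenever z and its one-letter extension $za$ are in W. Its *rate* and its *price* are

$$\rho(z)=\sum_{a:\,za\in W}\frac1{\phi(za)-\phi(z)},\qquad P_\phi(z)=\max\{\phi(z),\,T\rho(z)\}.\tag{2}$$

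The increment $\phi(za)-\phi(z)$ is the regret that a player who has seen z accepts before noticing a move to a. To keep to it, she must check a at about the inverse of this increment per round. Then $T\rho(z)$ is the cost of all the checks over the horizon.

## IV. Lower Bound

We show that every algorithm defines a potential whose price is at most of the order of its regret. The construction uses two kinds of mean vectors, both with gap $1/2$:

- in $\mathrm{rest}(v)$, arm v has mean $1/2$ and the others have mean 0;
- in $\mathrm{hide}(v,u)$, arm v has mean $1/2$, arm u has mean 1 and the others have mean 0.

They are arranged in blocks of $\ell>K$ rounds. A *resting block* at v repeats $\mathrm{rest}(v)$. A *moving block* from v to a follows the chosen shortest path $v,u_1,\dots,u_j=a$ and has a delay $s\in\{1,\dots,\ell-K\}$. It uses $\mathrm{rest}(v)$ in its first s rounds, $\mathrm{hide}(v,u_i)$ in round $s+i$ for $1\le i<j$, and $\mathrm{hide}(v,a)$ from round $s+j$ on.

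Lemma 1 relates the cost of a moving block to the exploration done in a resting block.

*Lemma 1:* Fix an algorithm and the means of some initial rounds. Suppose that, when these rounds are followed by a resting block at v, the expected number of plays in that block is n for all arms other than v together, and $n_a$ for arm a. Then, for some delay, replacing this block by the moving block from v to a gives an expected regret within the block of at least

$$\frac{(\ell-K-n)_+^2}{4\ell\,(n_a+1)}.\tag{3}$$

*Proof 1:* Let $k_1,\dots,k_\ell$ be the arms played in the resting block. Let X count those different from v, and Y those equal to a. Call a delay s *exposed* if $k_{s+1}=a$, or if $k_{s+i}=u_i$ for some $1\le i<j$. The arms $u_1,\dots,u_j$ are distinct and differ from v. So a play of v exposes no delay, and any other play exposes at most one. The number q of unexposed delays is thus at least $(\ell-K-X)_+$.

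Let $\tau(s)$ be the first index after s at which a is played, or $\ell+1$ if there is none. Couple the resting block with all the moving blocks, using the same internal randomness and the same rewards wherever the means agree. If s is unexposed, the run with delay s agrees with the resting run through round $\tau(s)-1$, because no modified entry is read. It misses the best arm in rounds $s+1,\dots,\tau(s)-1$, which costs at least $(\tau(s)-s-1)/2$.

Group the unexposed delays by the value of $\tau$. There are at most $Y+1$ groups, with sizes $q_1,q_2,\dots$. Within a group, the numbers $\tau(s)-s-1$ are distinct positive integers. The regrets of all the delays therefore sum to at least

$$\frac12\sum_i\frac{q_i^2}2\ \ge\ \frac{q^2}{4(Y+1)}\ \ge\ \frac{(\ell-K-X)_+^2}{4(Y+1)}.$$

The function $(x,y)\mapsto x_+^2/y$ is convex for $y>0$. We take expectations, apply Jensen's inequality, and use that there are at most $\ell$ delays. □

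Theorem 1 is the general lower bound.

*Theorem 1:* Let G be a directed graph. Let W be a prefix-closed set of words, each with finite length in G and at most $\Lambda$ letters. For every algorithm A there is a potential $\phi$ on W such that

$$P_\phi(z)\le 9R_A(\hat z)+5K\Lambda\qquad\text{for all }z\in W.\tag{4}$$

*Proof 2:* If $T<8K\Lambda$, take $\phi(z)=2K|z|$. Then $\rho\le1/2$ and (4) holds. Otherwise set $\ell=\lfloor T/(2\Lambda)\rfloor$. We have $\ell\ge4K\ge8$, and hence $T\le\frac94\Lambda\ell$.

For $z\in W$ and $0\le i\le\Lambda$, a $(z,i)$*-scenario* is a concatenation of i resting blocks and $|z|-1$ moving blocks, interleaved in any way. The moving blocks go from each letter of z to the next, in order, with arbitrary delays. Each resting block is at the letter reached so far. Let $F(z,i)$ be the largest expected regret that A accumulates during a $(z,i)$-scenario.

A scenario lasts fewer than T rounds. Completing it with $\mathrm{rest}(v)$, where v is the last letter of z, gives an instance with itinerary $\hat z$. Since each round has nonnegative regret,

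$$0\le F(z,i)\le R_A(\hat z).$$

Fix z. For each $i<\Lambda$, choose a scenario attaining $F(z,i)$ and append a resting block at v. Let $n(i)$ and $n_a(i)$ be the expected counts of Lemma 1 for this block. Each play outside v costs $1/2$, so

$$F(z,i+1)\ge F(z,i)+\tfrac12n(i).\tag{5}$$

If $za\in W$, we can append a moving block instead. Lemma 1 gives

$$F(za,i)\ge F(z,i)+\frac{(\ell-K-n(i))_+^2}{4\ell\,(n_a(i)+1)}.\tag{6}$$

Now define, on all of W,

$$\phi(z)=\frac8\Lambda\sum_{i=0}^{\Lambda-1}F(z,i)+2K|z|.$$

By (6), every increment of $\phi$ is at least $2K$. So $\phi$ is a potential and $\rho\le1/2$. Writing $R=R_A(\hat z)$, we also have $\phi(z)\le8R+2K\Lambda$.

It remains to bound $T\rho(z)$. If $R>\Lambda\ell/8$, then $R\ge T/18$ and $T\rho(z)\le T/2\le9R$. Otherwise, let $\bar n$ and $\bar n_a$ be the averages of $n(i)$ and $n_a(i)$ over $i<\Lambda$. Summing (5) gives $\bar n\le2R/\Lambda\le\ell/4$, so $\ell-K-\bar n\ge\ell/2$. Averaging (6) and using the same convexity as before,

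$$\phi(za)-\phi(z)\ge\frac{\ell}{2(\bar n_a+1)}.$$

Since $\sum_a\bar n_a\le\bar n$, we conclude that

$$T\rho(z)\le\frac{2T}{\ell}(\bar n+K)\le\frac92\Lambda\left(\frac{2R}\Lambda+K\right)\le9R+5K\Lambda.\qquad\square$$

## V. Algorithm

We now turn a potential into an algorithm, called POT.R. Like EXP3.R, it resets when it detects that its current arm is beaten. We describe the identification of a best arm, then the detector, then their combination. Throughout,

$$L=\left\lceil 8\Delta^{-2}\log(KT^3)\right\rceil.$$

**The identification** (Algorithm 1) repeats a simple test. A test containing switches may return an arm that was never the best. Requiring D equal answers makes the adversary spend D switches on such an error.

**Algorithm 1** Identify()

```
Parameters: integers D, L
repeat
    Test: for KL rounds, play an independent uniformly random arm;
          the answer is an arm with the largest total reward in these rounds
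until the last D tests of this call have the same answer
return this answer
```

**The detector** (Algorithm 2) is a duel between the current arm v and a challenger u. Its score starts at 0. The step taken at round t has mean $\mu^u(t)-\mu^v(t)$.

**Algorithm 2** One round of a duel of v against u

```
Play u or v with probability 1/2 each
if (u is played and pays 1) or (v is played and pays 0)
    then score = score + 1
    else score = score - 1
if score = -1 then end the duel
else if the duel has lasted L rounds then raise an alarm
```

**The POT.R algorithm** (Algorithm 3) stores the word z of the arms it has identified. For each u with $zu\in W$, it challenges u at the rate

$$r_u(z)=\frac1{\phi(zu)-\phi(z)+2KL}.\tag{7}$$

These rates sum to at most $\min\{\rho(z),1/(2L)\}$.

**Algorithm 3** POT.R

```
Parameters: a potential φ on W, integers D, L
z = empty sequence
loop until round T has been played
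    v = Identify()
    if z is empty or does not end with v then z = zv
    if z is not in W then play arm 1 in all remaining rounds
    repeat                                     (monitoring period)
        Draw at most one challenger, u with probability r_u(z)
        if u is drawn then drop any running duel and start a duel against u
        if a duel is running then play one round of it, else play v
    until an alarm is raised (which ends the duel)
```

### A. Analysis

We first analyze the two subroutines and bound the regret of POT.R. We then combine this bound with Theorem 1.

Lemma 2 shows that errors are unlikely in the absence of switches.

*Lemma 2:* Let $\mathcal E$ be the event that every completed test containing no switch answers the best arm, and that no duel during which v is always the best arm raises an alarm. Then $\Pr(\mathcal E)\ge1-T^{-2}$.

*Proof 3:* Consider a test inside a segment with best arm b, and an arm $a\ne b$. In one round, let Z be the reward collected from b minus the reward collected from a. Then $|Z|\le1$, $\mathbf EZ\ge\Delta/K$ and $\mathbf EZ^2\le2/K$. As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbf Ee^{-\Delta Z/4}\le e^{-\Delta^2/(8K)}$. Given the past, the test thus fails with probability at most $Ke^{-L\Delta^2/8}\le T^{-3}$.

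While v is the best arm, the steps of a duel have mean at most $-\Delta$. By Hoeffding's inequality, L such steps have a nonnegative sum with probability at most $e^{-L\Delta^2/2}\le T^{-3}$. At most one test or duel starts in each round, so a union bound concludes. □

Let $\pi_t(v,u)$ be the probability that a duel of v against u, started at round t and not dropped, raises an alarm. Lemma 3 shows that an advantage of u creates as many chances of detection, however the means drift.

*Lemma 3:* For arms $u\ne v$ and rounds $s\le e\le T-L+1$,

$$\sum_{t=s}^e\left(\mu^u(t)-\mu^v(t)\right)\le\sum_{t=s}^e\pi_t(v,u)+L.$$

*Proof 4:* We count last visits, as in ballot arguments. Draw an independent duel step for each round of $[s,e+L-1]$. Let $\sigma_t$ be the partial sums, with $\sigma_{s-1}=0$.

For each integer y with $0\le y<\sigma_e-L$, let $t-1$ be the last index in $[s-1,e]$ at which $\sigma$ equals y. It exists because the steps are $\pm1$, and $t\in[s,e]$. We have $\sigma>y$ on $[t,e]$. The same holds on $[e,e+L-1]$, since $\sigma_e>y+L$. So the duel started at t with these steps raises an alarm. Different levels y give different rounds t, so at least $\sigma_e-L$ starting rounds succeed. Taking expectations proves the claim. □

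For a word w with N letters, let $S_D(w)$ be the set of words that become a subsequence of w, possibly empty, after deleting at most $(N-1)/D$ letters and merging equal neighbours. This set is finite. Theorem 2 bounds the regret by the largest price on it.

*Theorem 2:* Let $\phi$ be a potential on W and let $D\ge1$. For every word w with N letters such that $S_D(w)\subseteq W$,

$$R_{\mathrm{POT.R}}(w)\le\frac52\max_{z\in S_D(w)}P_\phi(z)+10NKDL.\tag{8}$$

*Proof 5:* Fix an instance with itinerary w, and let $P^*$ be the maximum in (8). We may assume $P^*\le T$ and $KL\le T$, since the regret is at most T. Let $m_t$ indicate that t is a monitoring round. In such a round, let $z_t$ be the stored word, $v_t$ its last letter, and $\delta_t=\mu^{b(t)}(t)-\mu^{v_t}(t)$. These quantities are determined before round t.

*The run on $\mathcal E$.* If a call to Identify returns an arm that is best at no round of the call, each of its last D tests contains a switch. This happens at most $(N-1)/D$ times. The other stored letters are best arms at increasing rounds. Hence the stored word always lies in $S_D(w)\subseteq W$. For the same reason, $z_tb(t)\in S_D(w)$ at every monitoring round with $v_t\ne b(t)$.

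For each alarm, consider the interval from the start of the preceding test to the alarm. It contains a switch, since otherwise that test would have returned the best arm and the alarm would contradict $\mathcal E$. These intervals are disjoint. So there are at most $N-1$ alarms, N calls and N monitoring periods.

At most $2N$ pairs formed by a call and a segment intersect. For each pair, at most D completed tests of the call lie inside the segment, because such tests are consecutive and agree. At most $N-1$ other tests contain a switch, and one may be cut by the horizon. The calls thus occupy at most $3NKDL$ rounds.

*The cost of the duels.* A monitoring round without a duel has regret $\delta_t$. A duel round has conditional expected regret $\delta_t$ minus half the mean of the step. The steps of any duel sum to at least $-1$. So the duels add at most half their expected number to the regret. This number is

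$$\mathbf E\sum_tm_t\sum_ur_u(z_t)\le P^*+T\Pr(\mathcal E^c)\le P^*+1.$$

The non-monitoring rounds contribute at most 1 in expectation outside $\mathcal E$. The regret is therefore at most

$$3NKDL+\frac{P^*}2+\frac32+\mathbf E\sum_tm_t\delta_t.\tag{9}$$

*The cost of waiting.* Let $Q=L+KDL$. Call t *safe* if the rounds $t,\dots,t+Q$ exist and lie in one segment. At most $NQ$ rounds are unsafe. Put $p_t=\pi_t(v_t,b(t))$ if t is a safe monitoring round with $v_t\ne b(t)$, and $p_t=0$ otherwise.

On $\mathcal E$, the safe monitoring rounds form at most $2N$ intervals, on each of which $v_t$ and $b(t)$ are constant. Lemma 3 is a deterministic inequality valid for every interval, so it applies to these random ones. Hence

$$\mathbf E\sum_tm_t\delta_t\le\mathbf E\sum_tp_t+2NL+NQ+1.\tag{10}$$

*Charging the waiting to the potential.* Call t *eligible* if it is a safe monitoring round, $v_t\ne b(t)$ and $z_tb(t)\in S_D(w)$. This is determined before round t. For eligible t, let $c_t=1/r_{b(t)}(z_t)$, so that $c_t\le P^*+2KL\le3T$. Let $J_t$ indicate that a duel against $b(t)$ starts at t and raises an alarm. For other t, set $c_t=J_t=0$.

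The draws of challengers are independent of the steps. With probability at least $(1-\frac1{2L})^{L-1}\ge\frac12$, they give no new challenger in $L-1$ rounds. So for eligible t, the conditional expectation of $c_tJ_t$ given the past is at least $p_t/2$. On $\mathcal E$, every t with $p_t>0$ is eligible. It follows that

$$\mathbf E\sum_tp_t\le1+2\,\mathbf E\sum_tc_tJ_t.$$

If $\mathcal E$ holds and $J_t=1$, the D tests after the alarm lie in the segment of t. They answer $b(t)$, and the stored word becomes $z_tb(t)$. Its potential increases by $c_t-2KL$. Distinct such rounds give distinct alarms, and the potential of the stored word never decreases and stays in $[0,P^*]$. Thus $\sum_tc_tJ_t\le P^*+2NKL$ on $\mathcal E$. The sum is always at most $3T^2$, so

$$\mathbf E\sum_tp_t\le2P^*+4NKL+7.\tag{11}$$

By (9), (10) and (11), the regret is at most $\frac52P^*+4NKDL+4NKL+3NL+10$. Since $K\ge2$ and $L\ge10$, this implies (8). □

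Corollary 1 describes the achievable guarantees in the problem of [1], with no graph involved.

*Corollary 1:* Let W be a set of words with at most $\Lambda$ letters, containing every word that is a subsequence of one of its members. Let $B:W\to[0,\infty)$ satisfy $B(z)\le B(w)$ whenever z is a subsequence of w.

(i) If an algorithm has $R_A\le B$ on W, then some potential has $P_\phi\le9B+5K\Lambda$ on W.

(ii) If a potential has $P_\phi\le B$ on W, then some algorithm has $R_A\le\frac52B+10K\Lambda^2L$ on W.

*Proof 6:* Part (i) is Theorem 1 for the complete graph. Part (ii) is Theorem 2 with $D=\Lambda$, for which $S_D(w)$ contains only subsequences of w. □

We now turn to graphs. Lemma 4 limits the effect of wrong identifications on the length of the stored word.

*Lemma 4:* Let w be a walk with at most N letters and let $z\in S_D(w)$. If $D\ge N$, then $\|z\|\le N-1$. If $D=\operatorname{diam}G<\infty$, then $\|z\|\le3(N-1)$.

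*Proof 7:* By the triangle inequality, a subsequence of w has length at most $N-1$. This proves the first claim. It also bounds the contribution to $\|z\|$ of the neighbouring pairs in which neither letter is deleted. There are at most $2(N-1)/D$ other pairs, and each contributes at most $\operatorname{diam}G$. □

Let $V_N(G)=\inf_A\max_wR_A(w)$, where w ranges over the walks with at most N letters. This is the minimax regret when G and N are known. Define

$$H_N(G)=\min_{\psi:\{1,\dots,K\}\to[0,N]}\ \max_v\sum_{u:\ 0<d(v,u)<N}\frac1{d(v,u)+\psi(u)-\psi(v)},\tag{12}$$

where a term with a nonpositive denominator is $+\infty$. The minimum exists by compactness, and $\psi=0$ shows that it is finite. Theorem 3 shows that $H_N$ takes the place of the number of arms.

*Theorem 3:* For every directed graph G and every $N\ge1$, with $D=\min\{N,\operatorname{diam}G\}$,

$$\frac1{18}\sqrt{NTH_N(G)}-KN\ \le\ V_N(G)\ \le\ 5\sqrt{NTH_N(G)}+10NKDL.\tag{13}$$

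*Proof 8: Lower bound.* Let A have regret at most R on all walks with at most N letters. Apply Theorem 1 to $W=\{z:\|z\|<N\}$ with $\Lambda=N$. We obtain a potential with $\phi\le P$ and $\rho\le P/T$ on W, where $P=9R+5KN$.

Let $U(v)=\{u:0<d(v,u)<N\}$. All increments of $\phi$ are at most P, so the one-letter word v gives

$$|U(v)|/P\le\rho(v)\le P/T.$$

For $0\le i<N$, let $g(v,i)$ be the maximum of $\phi(z)$ over the words z that end with v and satisfy $\|z\|\le i$. For $i\ge N$, set $g(v,i)=2P$.

Fix $i<N$, a word z attaining $g(v,i)$, and $u\in U(v)$. Consider the difference

$$\theta_u(i)=g\big(u,\,i+d(v,u)\big)-g(v,i).$$

If $i+d(v,u)<N$, then $zu\in W$ and $\theta_u(i)\ge\phi(zu)-\phi(z)>0$. Otherwise $\theta_u(i)\ge P$. Therefore

$$\sum_{u\in U(v)}\frac1{\theta_u(i)}\le\rho(z)+\frac{|U(v)|}P\le\frac{2P}T.\tag{14}$$

Set $\psi(v)=\frac1{2P}\sum_{i=0}^{N-1}g(v,i)$, which lies in $[0,N/2]$. Shifting the index by $d(v,u)$ drops nonnegative terms and adds $d(v,u)$ terms equal to $2P$. So

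$$0<\frac1N\sum_{i=0}^{N-1}\theta_u(i)\le\frac{2P}N\big(d(v,u)+\psi(u)-\psi(v)\big).$$

We average (14) over i and use the convexity of $1/x$. For every v,

$$\sum_{u\in U(v)}\frac1{d(v,u)+\psi(u)-\psi(v)}\le\frac{4P^2}{NT}.$$

Hence $P\ge\frac12\sqrt{NTH_N}$, which gives the lower bound.

*Upper bound.* Let $\psi$ attain (12). Take $W=\{z:\|z\|<N\}$ if $N\le\operatorname{diam}G$, and let W be the set of all words otherwise. For z ending with v, set

$$\phi(z)=\lambda\big(\|z\|+\psi(v)\big),\qquad\lambda=\tfrac12\sqrt{TH_N/N}.$$

In both cases $zu\in W$ implies $u\in U(v)$. If $H_N=0$, then W has only one-letter words and the price is 0. Otherwise the increments of $\phi$ are $\lambda$ times denominators of (12). So $\phi$ is a potential, and $T\rho\le TH_N/\lambda=2\sqrt{NTH_N}$.

For a walk w with at most N letters, Lemma 4 gives $S_D(w)\subseteq W$, and $\phi\le4\lambda N=2\sqrt{NTH_N}$ on $S_D(w)$. Theorem 2 concludes. □

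Theorem 4 treats an unknown N. The case $\alpha=1$ is the form of guarantee proved in [1].

*Theorem 4:* Let G be strongly connected, let $D=\operatorname{diam}G$ and $\alpha\in[1/2,1]$, and put

$$Z_\alpha=\max_v\sum_{u\ne v}d(v,u)^{-\alpha}.$$

(i) If an algorithm has $R_A(w)\le C|w|^\alpha\sqrt T$ for every walk with at most $D+1$ letters, then

$$C\ge\frac{\sqrt{Z_\alpha}}{13}-\frac{2K}{\sqrt T}.$$

(ii) One algorithm satisfies, for every N and every walk w with N letters,

$$R_A(w)\le13N^\alpha\sqrt{TZ_\alpha}+10NKDL.$$

*Proof 9:* For (i), apply Theorem 1 to the words with at most two letters, and let $P=9C\sqrt T+10K$. We get $T\rho(v)\le P$. The walk joining v to u has $1+d(v,u)\le2d(v,u)$ letters, so $\phi(vu)\le2d(v,u)^\alpha P$. For an arm v attaining $Z_\alpha$, this gives $\rho(v)\ge Z_\alpha/(2P)$. Thus $P^2\ge TZ_\alpha/2$, and (i) follows.

For (ii), take $\phi(z)=\lambda x^\alpha$ on all words, where $x=1+\|z\|$ and $\lambda=\sqrt{3TZ_\alpha}$. For $x,d\ge1$ we have $x+d\le2xd$. By concavity and $\alpha\ge1/2$,

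$$(x+d)^\alpha-x^\alpha\ge\alpha d\,(2xd)^{\alpha-1}\ge\tfrac13d^\alpha x^{-\alpha}.$$

Hence $T\rho(z)\le3TZ_\alpha x^\alpha/\lambda=\phi(z)$. By Lemma 4, $x\le3N$ on $S_D(w)$, so the price there is at most $3\sqrt3\,N^\alpha\sqrt{TZ_\alpha}$. Theorem 2 concludes, since $\frac52\cdot3\sqrt3<13$. □

### B. Discussion

The quantity $H_N$ is often easy to evaluate. Let $h_N(v)=\sum_{u\in U(v)}1/d(v,u)$ be the truncated harmonic centrality of v. Then

$$\min_vh_N(v)\le H_N\le\max_vh_N(v).\tag{15}$$

The upper bound comes from $\psi=0$. For the lower bound, take the arm v where an optimal $\psi$ is largest. If G is undirected, the denominators for $(v,u)$ and $(u,v)$ are positive and sum to $2d(v,u)$. In that case $H_N\ge\frac12\max_vh_N(v)$.

The complete graph has $H_N=K-1$ for $N\ge2$, which gives the usual order $\sqrt{KNT}$. Having few possible successors is not enough to do much better. In the binary de Bruijn graph each arm has at most two successors, but the diameter is $\log_2K$. By (15), $H_N\ge(K-1)/\log_2K$ as soon as $N>\log_2K$.

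The instances of the lower bound are piecewise stationary, with at most twice as many distribution changes as switches. They do use segments of a single round, so a known minimal segment length would define a different problem. The upper bounds allow arbitrary drift, but they need a gap: without one, a single segment already costs $\Omega(\sqrt{KT})$ for $T\ge K$ [2]. We do not claim that the additive terms are optimal.

## VI. Examples

We consider two rules for the best arm. In this section $\Delta$ is fixed, T is large enough in terms of $\Delta$, and $2\le K\le T^{1/6}$.

**Problem 1.** The index of the best arm increases by one, modulo K, at each switch. This is the order used in the experiments of [1], here with arbitrary switching times. The graph is the directed cycle.

*Corollary 2:* On the directed cycle, under the conditions of this section:

(i) For $2\le N\le K$, $V_N=\Theta(\sqrt{NT\log N})$.

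(ii) One algorithm has regret $O(N\sqrt{T\log K})$ for all N. Any guarantee $CN\sqrt T$ valid for all $N\le K$ has $C=\Omega(\sqrt{\log K})$.

(iii) For fixed $\alpha\in[1/2,1)$, the best C for which one algorithm guarantees $CN^\alpha\sqrt T$ for all $N\le K$ is $\Theta(K^{(1-\alpha)/2})$.

*Proof 10:* Each arm has exactly one arm at each distance $1,\dots,K-1$. So $Z_\alpha=\sum_{j=1}^{K-1}j^{-\alpha}$, and (15) gives $H_N=\sum_{j=1}^{N-1}1/j$ for $N\le K$.

The additive regret terms in Theorems 3 and 4 are at most $10NK^2L$. This is $o(N\sqrt T)$ uniformly in N. For $N\le K$ it is $o(\sqrt{NT})$, because $K^{5/2}L=o(\sqrt T)$. Finally $K/\sqrt T\to0$. The three claims follow from these two theorems. □

For $K=\lfloor T^{1/6}\rfloor$, part (ii) is the bound $O(N\sqrt{T\log T})$ of [1] without its factor K. Parts (ii) and (iii) show that its logarithm cannot be reduced, and that lowering the exponent of N costs a power of T.

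**Problem 2.** The arms are ordered, for instance by the release dates of the ads. The best arm can only be replaced by a later one, and it may skip any number of arms. The graph has an edge from v to u whenever $v<u$. The first arm has centrality $K-1$, but the reweighting in (12) gives a much smaller value, and N enters the regret only through a logarithm.

*Corollary 3:* For ordered arms and $2\le N\le K$, under the conditions of this section, $V_N=\Theta(\sqrt{KT\log N})$.

*Proof 11:* The choice $\psi(u)=Nu/K$ gives

$$H_N\le\sum_{j=1}^{K-1}\frac1{1+Nj/K}\le\frac KN\log(1+N).$$

Conversely, let $\psi$ be optimal. For $0<y\le N$, cut $[0,N]$ into at most $2N/y$ intervals of length at most y. By the Cauchy–Schwarz inequality, at least $K^2y/(2N)$ ordered pairs $(u,v)$, including those with $u=v$, satisfy $|\psi(u)-\psi(v)|\le y$. We sum the expression in (12) over v and use $1/(1+x)=\int_x^\infty(1+y)^{-2}dy$:

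$$2KH_N+K\ge\sum_{u,v}\frac1{1+|\psi(u)-\psi(v)|}\ge\frac{K^2}{2N}\int_0^N\frac{y\,dy}{(1+y)^2}\ge\frac{K^2}{2N}\big(\log(1+N)-1\big).$$

As $N\le K$, this gives $4H_N\ge\frac KN(\log(1+N)-3)$. The sum for $v=1$ also gives $H_N\ge\frac{K-1}{N+1}\ge\frac K{3N}$. Together they yield $13H_N\ge\frac KN\log(1+N)$.

The additive terms in (13) are at most $10K^3L=o(\sqrt{KT})$, so Theorem 3 concludes. □

## VII. Conclusion

Against an oblivious adversary with a known gap, the potentials (2) describe what knowledge of the order of the best arms is worth, up to constants and additive terms. On a transition graph, this worth is measured by a sum of inverse distances. For an incremented index with $\lfloor T^{1/6}\rfloor$ arms and a fixed gap, $N\sqrt{T\log T}$ is the best guarantee proportional to N, and knowing N gives a polynomial advantage. We leave open the best additive terms, and whether a regret in $\tilde O(\sqrt{KT}+\sqrt{NTH_N})$ is possible without the gap assumption.
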